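# Log-Log Rounds of Feedback Are Necessary and Sufficient for Exponent-Optimal RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy sampling learns the KL-regularized target of Reinforcement Learning from Human Feedback (RLHF) at fast rates, but its guarantees are exponential in the inverse regularization strength $\eta$. This work determines how far that exponent can be lowered by any algorithm. Under the general preference model, the answer depends on the number $r$ of rounds in which comparisons are collected. For small $\varepsilon$ and large $\eta$, the worst-case cost of an $\varepsilon$-optimal policy is $\exp\big((2-\Theta(\varepsilon^{1/2^r}))\eta\big)$ up to polynomial factors, with absolute constants in $\Theta$. Hence no fixed number of rounds improves on the offline exponent $2\eta$ at all accuracies. The exponent falls to its fully adaptive value $\eta$ within a bounded window around $\log_2\log_2\min\{\eta,1/\varepsilon\}$ rounds. The lower bound comes from a game whose equilibrium encodes a chain of hidden pointers. A damped form of greedy sampling matches it without confidence bounds. Under the Bradley-Terry (BT) model, one round already gives the optimal exponent.

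## 1 Introduction

RLHF trains a policy from pairwise comparisons while penalizing its Kullback–Leibler (KL) divergence from a reference policy with weight $1/\eta$. Wu et al. (2025) observed that this penalty keeps every candidate optimal policy within a factor $e^{\eta}$ of the reference. They deduced that *greedy sampling*, which acts on the maximum likelihood estimate (MLE) directly, has logarithmic regret online and sample complexity $O(1/\varepsilon)$ offline. Both results hold under the BT model and under general preferences.

These guarantees are exponential in $\eta$. The offline bound for general preferences carries a factor $\eta^3e^{8\eta}$, and the authors ask whether such factors are necessary. Later work has reduced them (Wang et al., 2026) or replaced them by structural parameters (Lee et al., 2026; Zhang et al., 2026).

Two issues remain. First, these upper bounds do not identify the best possible exponent. Second, they concern either a single dataset or a policy updated after every comparison. Iterative RLHF lies between these extremes, since labels are gathered in a few large batches (Xiong et al., 2024). The two issues turn out to be linked:

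> ***Under general preferences, the optimal exponent drops from $2\eta$ to $\eta$ at $\log_2\log_2\min\{\eta,1/\varepsilon\}\pm O(1)$ rounds of feedback.***

The contributions are as follows.

- **A lower bound for every number of rounds.** Any $r$-round learner needs $\exp((2-O(\varepsilon^{1/2^r}))\eta)$ comparisons (Theorem 1). This holds with one context, a model class of log-cardinality $O(r\eta)$, and freely chosen pairs. In particular, the offline exponent $8\eta$ of Wu et al. cannot be lowered below $2\eta$, even with any fixed number of extra rounds.

- **A matching upper bound.** Damped greedy sampling attains the exponent $(2-\frac12\varepsilon^{1/2^r})\eta$ in exactly $r$ rounds (Theorem 2). The reason is that each round *squares* the suboptimality.

- **A sharp threshold.** For each $s>0$, the same algorithm attains the exponent $(1+s)\eta$ together with the $1/\varepsilon$ rate in $\log_2\log_2\min\{\eta,1/\varepsilon\}+O_s(1)$ rounds (Theorem 3). With $O_s(1)$ fewer rounds, the exponent is at least $(2-s)\eta$ (Corollary 1).

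## 2 Problem Formulation and Preliminaries

Contexts $x$ are drawn from a distribution $d_0$ on a countable set. The action set $\mathcal A$ is finite, and the known reference policy $\pi_0$ has full support.

**Preference model.** A general preference (GP) model is a function $P(x,a,b)\in[0,1]$ with $P(x,a,b)+P(x,b,a)=1$. In a comparison, $a$ beats $b$ with probability $P^*(x,a,b)$. The BT model is the case $P^*(x,a,b)=\sigma(R^*(x,a)-R^*(x,b))$, where $\sigma$ is the logistic function and $R^*$ takes values in $[0,1]$.

**Assumption 1.** The learner knows a class of at most $N$ preference models (reward functions under BT) that contains the true one.

**Notation.** The context is omitted when it is fixed. Functions of two actions are extended bilinearly to measures, as in $P(a,\pi)$ and $P(\nu,\pi)$. Logarithms without a subscript are natural. We write
$$D(\nu,\pi):=\eta^{-1}\mathrm{KL}(\nu\|\pi),\qquad \Phi_P(\nu,\pi):=P(\nu,\pi)-\tfrac12-D(\nu,\pi_0)+D(\pi,\pi_0),$$
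and $\Phi:=\Phi_{P^*}$. The function $\Phi_P$ is antisymmetric, concave in $\nu$ and convex in $\pi$.

**Learning objective.** In one context, let $\mathrm{gap}(\pi):=\max_\nu\Phi(\nu,\pi)$. It vanishes at the Nash equilibrium (NE) policy $\pi^*$. We use the two metrics of Wu et al. (2025):
$$\Delta_{\rm GP}(\pi):=\mathbb E_x\,\mathrm{gap}(\pi),\qquad \Delta_{\rm BT}(\pi):=\max_\nu J(\nu)-J(\pi),$$
where $J(\pi):=\mathbb E_x[\mathbb E_\pi R^*-D(\pi,\pi_0)]$. A policy is *$\varepsilon$-optimal* if the relevant metric is at most $\varepsilon$.

**Definition 1 ($r$-Round Learner).** In each of $r$ rounds, the learner draws fresh contexts, chooses a pair of actions for each, and then sees all the labels of that round. Its choices may be randomized and may depend on earlier rounds. It makes at most $n$ comparisons in total and finally outputs a policy.

Offline learning has $r=1$, and online learning has $r=n$.

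## 3 Properties of the Optimal Policy Class

For $f:\mathcal A\to\mathbb R$, let $\pi_f\propto\pi_0e^{\eta f}$. Every policy $\nu$ satisfies the Gibbs identity
$$\mathbb E_\nu f-D(\nu,\pi_0)=\eta^{-1}\log\mathbb E_{\pi_0}e^{\eta f}-D(\nu,\pi_f).\tag{1}$$
Best responses and equilibria therefore lie in $\Pi_{\mathcal F}:=\{\pi_f:0\le f\le1\}$. As noted by Wu et al. (2025), every $\pi\in\Pi_{\mathcal F}$ satisfies $\pi\le e^\eta\pi_0$.

The next proposition fixes the range of possible exponents. It serves as a baseline and uses standard arguments. Its GP upper bound also follows from the per-step inequality of Wang et al. (2026).

**Proposition 1 (Baselines).**

(a) *Given $n$ comparisons of pairs drawn from $\pi_0\times\pi_0$, with probability at least $1-\delta$ the greedy policy satisfies*
$$\Delta_{\rm GP}\le \frac{4\eta e^{2\eta}\log(N/\delta)}{n}\ \text{ under GP},\qquad \Delta_{\rm BT}\le \frac{72\eta e^{\eta}\log(N/\delta)}{n}\ \text{ under BT}.$$

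(b) *Let $\varepsilon\le1/64$ and $\eta\ge2/\varepsilon$. Under either model there is a class with $\log N\le\eta$ for which the following holds. Every learner with $n\le\frac18e^{(1-4\sqrt\varepsilon)\eta}$ and any number of rounds fails to be $\varepsilon$-optimal, with probability at least $1/2$, on some member of the class.*

Thus adaptivity does not change the worst-case exponent under BT. Under GP it does, because of the following refinement of the likelihood-ratio bound.

Suppose that pairs are drawn from $\mu\times\pi_0$ with $\mu\in\Pi_{\mathcal F}$, and let $\mathcal E:=P^*-\hat P$ be the error of an estimate $\hat P$. For $s\in(0,1]$, define
$$\|\mathcal E\|_\mu^2:=\mathbb E_{a\sim\mu,b\sim\pi_0}\mathcal E(a,b)^2,\qquad \xi:=2e^{(1+s)\eta/2}\|\mathcal E\|_\mu,\qquad \mathrm{ex}_\mu(\pi):=\sum_a\big(\pi(a)-e^{s\eta}\mu(a)\big)_+.$$

**Lemma 1 (Product Bound).** *Every policy satisfies $\mathrm{ex}_\mu(\pi)\le\min\{1,D(\pi,\mu)/s\}$. If $\nu,\pi\le e^\eta\pi_0$, then*
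$$|\mathcal E(\nu,\pi)|\le \mathrm{ex}_\mu(\nu)\,\mathrm{ex}_\mu(\pi)+\xi.$$

About $e^{(1+s)\eta}\log N$ comparisons make $\xi$ small. The remaining error arises only when *both* players leave the region covered by $\mu$, so it is of second order. The proofs for this section are in Appendix B.

## 4 A Lower Bound for Learning in Rounds

### 4.1 Instance Design

The plan is to hide a chain of secrets $\theta_1,\dots,\theta_{r+1}$. Each secret is a pair of addresses from a set of nearly $e^\eta$ candidates. Only a comparison between actions carrying both addresses of $\theta_k$ reveals anything about $\theta_{k+1}$.

KL regularization obstructs this plan. An action hidden among nearly $e^\eta$ look-alikes matters only if it beats almost all of the equilibrium mass while they lose to it. The previous link of the chain cannot supply that mass at every level. We therefore give almost all of the mass to *relays*, which serve all levels at once. Each relay carries one symbol of each address.

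**Parameters.** Let $u:=\varepsilon^{1/2^r}\le2^{-14}$ and $\eta\ge\varepsilon^{-3}$. Let $q_1$ be the power of two in $[128u,256u)$, and set
$$p_k:=\frac{q_k}{32},\quad q_{k+1}:=\frac{p_kq_k}{4},\quad q_0:=1-2\sum_{k=1}^rq_k,\quad \alpha:=1-4q_1,\quad L:=q_r^{-3}.$$
Let $M$ be the largest power of two with $L\log M\le\eta\alpha q_0$, and let $\mathbb F$ be the field with $M$ elements. Let $\mathcal C\subset\mathbb F^L$ be a Reed–Solomon code of dimension $\ell:=(1-q_1)L$. Its words are the evaluations, at $L$ distinct points, of the polynomials of degree less than $\ell$. For each $k\in[r]$, partition $[L]$ into a family $\mathcal B_k$ of $1/p_k$ equal blocks.

**Secrets.** A model is indexed by $\theta=(\theta_1,\dots,\theta_{r+1})$, where $\theta_k=(\theta_k^1,\theta_k^2)\in\mathcal C^2$. We write $\theta_k(j)\in\mathbb F^2$ for the pair of $j$-th symbols.

**Actions.** There is one context, and there are two kinds of actions.

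- A *relay* $(j,v)$ has $j\in[L]$ and $v=(v_1,\dots,v_r)$, with $v_k=(v_k^1,v_k^2)\in\mathbb F^2$. It is *truthful* if $v_k=\theta_k(j)$ for all $k$.
- A *key* $(k,i,B,w,\tau)$ has a level $k\in[r]$, a side $i\in\{1,2\}$, a block $B\in\mathcal B_k$, an address $w\in\mathcal C$, and a payload $\tau:B\to\mathbb F^2$. It is *truthful* if $w=\theta_k^i$ and $\tau=\theta_{k+1}|_B$.

A *group* consists of all relays with a given $j$, or all keys with a given $(k,i,B)$. Each group has exactly one truthful action. A pair *opens level $k$* if it consists of two level-$k$ keys, one on side 1 with address $\theta_k^1$ and one on side 2 with address $\theta_k^2$.

**Preferences.** Let $P_\theta(a,b):=\frac12+G(a,b)-G(b,a)$, where $G$ is zero except in the following cases.

- **(G1)** If $a=(j,v)$ is a relay, then $G(a,b)=2q_1\mathbf 1\{v_1=\theta_1(j)\}$ for all $b$.
- **(G2)** If $a=(k,i,B,w,\tau)$ is a key and $b=(j,v)$ is a relay, then
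$$G(a,b)=\begin{cases}\alpha\big(\mathbf 1\{w(j)=v_k^i\}-\frac12\big)&\text{if } j\notin B,\\ -\frac14\mathbf 1\{\tau(j)=v_{k+1}\}&\text{if } j\in B\text{ and }k<r.\end{cases}$$
- **(G3)** If $a=(k,i,B,w,\tau)$ and $b$ open level $k$, then $G(a,b)=\frac14\mathbf 1\{\tau=\theta_{k+1}|_B\}$.

**Reference policy.** Let $\nu_\theta$ put mass $q_0/L$ on each truthful relay and mass $p_kq_k$ on each truthful level-$k$ key. Each side of level $k$ then has mass $q_k$. Set $c(a):=P_\theta(a^\circ,\nu_\theta)-\frac12$, where $a^\circ$ is the truthful action in the group of $a$. Appendix C shows that $c$ does not depend on $\theta$. With $U$ the set of level-$r$ keys, define
$$\pi_0(a)\propto\exp\big(-\eta c(a)+\eta\kappa\mathbf 1_U(a)\big),\qquad\kappa:=q_r/8.$$

### 4.2 Theoretical Analysis

**Theorem 1 (Lower Bound, $r$ Rounds).** *Let $r\ge1$, $\varepsilon^{1/2^r}\le2^{-14}$ and $\eta\ge\varepsilon^{-3}$. The class $\{P_\theta\}$ has $\log N\le2(r+1)\eta$. For every $r$-round learner with*
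$$n\le\exp\Big(\big(2-5000\,\varepsilon^{1/2^r}\big)\eta\Big),$$
*there is a $\theta$ under which its output is not $\varepsilon$-optimal with probability at least $1/2$. This remains true if each comparison reveals $P_\theta(a,b)$ exactly.*

Consequently, for fixed $r$ and $c<2$, no guarantee of the form $\mathrm{poly}(\eta,1/\varepsilon,\log N)\,e^{c\eta}$ is possible.

The theorem also bounds regret. Suppose that an online algorithm receives its labels in $r$ batches and that its horizon $T$ is at most the displayed bound. Applying the theorem to a uniformly random iterate gives expected regret at least $\varepsilon T/2$ for some $\theta$.

**Proof sketch.** Against $\nu_\theta$, the truthful action is the best in each group. Rule (G3) pushes level-$k$ keys to carry a piece of $\theta_{k+1}$. Rule (G2) then rewards relays for copying these pieces, and rewards level-$(k+1)$ keys for agreeing with the relays.

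A level of mass $q_k$ can pay for only $O(q_k\eta)$ nats of payload per key. Each symbol is thus backed by mass of order $q_k^2$, which sustains a next level of mass $q_{k+1}\asymp q_k^2$. An entropy calculation shows that any policy missing the truthful level-$r$ keys loses $\Omega(q_r^2)$ to $\nu_\theta$. These keys depend on $\theta_{r+1}$, whereas a learner with $n\ll|\mathcal C|^2$ finds at most one secret per round. The full proof is in Appendix C. ∎

## 5 Damped Greedy Sampling for Learning in Rounds

### 5.1 Algorithm Design

For $\mu=\pi_f\in\Pi_{\mathcal F}$ and $\rho\ge0$, let $\mathrm{NE}(P;\mu,\rho)$ denote a policy $\mu'$ satisfying
$$\mu'=\pi_{f'},\qquad f'=\frac{P(\cdot,\mu')+\rho f}{1+\rho}.$$
It exists by Brouwer's theorem and lies in $\Pi_{\mathcal F}$. It is the usual NE policy for the parameter $\eta/(1+\rho)$ and a geometric mixture of $\pi_0$ and $\mu$ as reference. Greedy sampling is the case $\rho=0$.

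**Algorithm 1: Damped Greedy Sampling**

*Input:* batch size $m$, slack $s\in(0,1]$, schedule $(g_k)$. Initialize $\mu_0=\bar\pi_0=\pi_0$ and $W_0=1$.

For $k=1,\dots,r$:

1. Collect $m$ comparisons with $a^1\sim\mu_{k-1}$ and $a^2\sim\pi_0$. Let $\hat P_k$ be the MLE on this batch.
2. In each context, apply one of the following updates.
   - **Damped.** Set $\rho=g_{k-1}/s^2$, $\mu_k=\mathrm{NE}(\hat P_k;\mu_{k-1},\rho)$ and $\lambda=\rho+D(\mu_k,\mu_{k-1})/s^2$. Then set
   $$\bar\pi_k=\frac{\mu_k+\lambda W_{k-1}\bar\pi_{k-1}}{1+\lambda W_{k-1}},\qquad W_k=\frac{1+\lambda W_{k-1}}{1+\rho}.$$
   - **Capped** (first round only). Let $\bar\pi_1$ minimize $\max_\nu\Phi_{\hat P_1}(\nu,\pi)$ over policies $\pi\le e^{s\eta}\pi_0$. Let $\mu_1$ be the best response to $\bar\pi_1$ under $\hat P_1$, and set $W_1=1$.
   - **Plain** (last rounds only). Set $\mu_k=\bar\pi_k$ to the NE policy of $\hat P_k$.

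*Output:* $\bar\pi_r$.

### 5.2 Theoretical Analysis

**Theorem 2 (Upper Bound, $r$ Rounds).** *Let $r\ge1$, $\varepsilon\le1/2$ and $\eta\ge96/\varepsilon$. Under Assumption 1, one capped update and $r-1$ damped updates, with suitable inputs, give an $\varepsilon$-optimal policy with probability at least $1-\delta$ using*
$$n=O\Big(r^2\varepsilon^{-3}\log(rN/\delta)\,\exp\big((2-\tfrac12\varepsilon^{1/2^r})\eta\big)\Big).$$

Theorems 1 and 2 identify the saving in the exponent up to an absolute constant, uniformly in $r$. With more rounds, the algorithm approaches the limit in Proposition 1(b).

**Theorem 3 (Upper Bound, Log-Log Rounds).** *Let $s\in(0,1]$ and $\omega:=\min\{\eta,1/\varepsilon\}\ge2$. Under Assumption 1, Algorithm 1 with suitable inputs gives an $\varepsilon$-optimal policy with probability at least $1-\delta$ using*
$$r\le\log_2\log_2\omega+O(s^{-2}),\qquad n=O\Big(\frac{r^2\eta^2}{s^8}\cdot\frac{e^{(1+s)\eta}\log(rN/\delta)}{\varepsilon}\Big).$$

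**Proof sketch.** The algorithm maintains
$$W_k\Phi(\nu,\bar\pi_k)\le g_k-D(\nu,\mu_k)\quad\text{for all }\nu\in\Pi_{\mathcal F}.$$
So an opponent far from the sampling policy $\mu_k$ loses to $\bar\pi_k$. By Lemma 1, only such opponents can exploit the error of the next estimate. Mixing in a suitable amount of $\bar\pi_k$ cancels their gain and leaves $g_{k+1}\approx g_k^2/(s^2+g_k)$. Once $g_k\ll1/\eta$, the iterates are close to $\pi^*$ in total variation, and two plain rounds give the $1/\varepsilon$ rate. Both theorems are proved in Appendix D. ∎

**Corollary 1 (Sharp Threshold).** *For every $s\in(0,1/2)$ there is a constant $C_s$ such that the following hold whenever $\omega=\min\{\eta,1/\varepsilon\}\ge2$.*

- *If $r\le\log_2\log_2\omega-C_s$, then some class with $\log N\le2(r+1)\eta$ requires $n>e^{(2-s)\eta}$ for success probability above $1/2$.*
- *If $r\ge\log_2\log_2\omega+C_s$, then $n=\mathrm{poly}(\eta/s)\,e^{(1+s)\eta}\log(N/\delta)/\varepsilon$ suffices for every class and every $\delta\le1/2$.*

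**Proof.** The second claim is Theorem 3. For the first, apply Theorem 1 at accuracy $\varepsilon':=\omega^{-1/3}\ge\varepsilon$. Then $\eta\ge(\varepsilon')^{-3}$, and for large $C_s$,
$$(\varepsilon')^{1/2^r}\le2^{-2^{C_s}/3}\le\min\{2^{-14},s/5000\}.\qquad∎$$

## 6 Related Works

**Greedy sampling and general preferences.** The regularized preference game was introduced by Munos et al. (2024) and analyzed statistically by Ye et al. (2024). The closest works are Wu et al. (2025) and Wang et al. (2026). From the former we take the likelihood-ratio bound and the use of $\pi_0$ for the second action. The latter prove regret $O(\eta e^{3\eta}\log T\log(NT/\delta))$ for online greedy sampling, and a second bound proportional to $\eta e^\eta$ times the eluder dimension.

Zhang et al. (2026) obtain fast offline rates under unilateral concentrability, and Lee et al. (2026) avoid exponential factors under feature coverage. Both exploit antisymmetry, as we do. Nan et al. (2026) study exploration in iterative Nash learning. To our knowledge, the dependence of the optimal exponent on the number of rounds has not been determined before.

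**Lower bounds with rewards.** Coverage-based lower bounds of the kind in Proposition 1(b) are known for reward-based problems (Zhao et al., 2024; Foster et al., 2025). Kim et al. (2026) separate on-policy from offline preference learning for structured classes. This is consistent with Proposition 1, which concerns the worst class of a given size.

**Limited adaptivity.** Doubly logarithmic round counts also arise in parallel maximum finding (Valiant, 1975) and batched bandits (Perchet et al., 2016). There they grow with the number of items or the horizon. Here the count stays bounded at fixed accuracy, however many actions there are. Payoff queries in games are studied by Fearnley and Savani (2016). Our indistinguishability argument is a query version of pointer chasing (Nisan and Wigderson, 1993). The new step is to embed the pointers in a regularized equilibrium at almost no cost in the exponent.

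**Proximal methods.** The damped update is a Bregman proximal step, and Lemma 2 below is its standard three-point identity (Chen and Teboulle, 1993). Related updates are used to compute regularized equilibria (Sokota et al., 2023; Munos et al., 2024). Here the damping instead offsets missing coverage, and Lemma 1 allows it to shrink quadratically.

## 7 Conclusion

This work determined how far the exponential factors in the guarantees of greedy sampling can be reduced. Under the BT model, the optimal exponent is $\eta$ and one round attains it. Under general preferences, $r$ rounds give the exponent $(2-\Theta(\varepsilon^{1/2^r}))\eta$. Approaching $\eta$ takes $\log_2\log_2\min\{\eta,1/\varepsilon\}$ rounds, up to an additive constant. The two models thus share their rates in $\varepsilon$ but differ in how much adaptivity they require.

## Appendix A: Discussions

### A.1 Limitations and Future Directions

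- The results are worst-case, and the constants in Theorem 1 are large. They identify exponents and do not prescribe a number of rounds at practical values of $\eta$.
- The constant in $\Theta(\varepsilon^{1/2^r})$, the polynomial factors and the best window $C_s$ remain undetermined.
- Algorithm 1 assumes exact maximum likelihood and equilibrium computations.

### A.2 Comparison to Related Works

The table lists the exponent of the sample complexity, divided by $\eta$, under general preferences with no structure beyond Assumption 1.

| Result | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| Wu et al. (2025), Theorem 3 | 1 | 8 | – |
| Wang et al. (2026), Theorem 2 | $n$ | 3 | – |
| Proposition 1 | any | 2 | $1-4\sqrt\varepsilon$ |
| Theorems 1 and 2 | $r$ | $2-\frac12\varepsilon^{1/2^r}$ | $2-5000\,\varepsilon^{1/2^r}$ |
| Theorem 3 | $\log_2\log_2\omega+O(s^{-2})$ | $1+s$ | – |

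## Appendix B: Proofs for the Optimal Policy Class

For a policy $\pi$, write $\pi^c:=\min\{\pi,e^{s\eta}\mu\}$ and $\pi^e:=\pi-\pi^c$. The measure $\pi^e$ has mass $\mathrm{ex}_\mu(\pi)\le1$. Note that $\mathcal E$ is antisymmetric and $|\mathcal E|\le1$.

**Proof of Lemma 1.** The function $\varphi(t)=t\log t-t+1$ is convex and nonnegative, with $\varphi'(e^{s\eta})=s\eta$. Hence $\varphi(t)\ge s\eta(t-e^{s\eta})_+$, and
$$\mathrm{KL}(\pi\|\mu)=\mathbb E_\mu\varphi(\pi/\mu)\ge s\eta\,\mathrm{ex}_\mu(\pi).$$
By antisymmetry,
$$\mathcal E(\nu,\pi)=\mathcal E(\nu^c,\pi)-\mathcal E(\pi^c,\nu^e)+\mathcal E(\nu^e,\pi^e).$$
The measures $\nu^c\times\pi$ and $\pi^c\times\nu^e$ have mass at most one and are bounded by $e^{(1+s)\eta}\mu\times\pi_0$. By Cauchy–Schwarz, each of the first two terms has absolute value at most $\xi/2$. The last has absolute value at most $\mathrm{ex}_\mu(\nu)\mathrm{ex}_\mu(\pi)$. ∎

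**Lemma 2.** *If $\mu'=\mathrm{NE}(P;\mu,\rho)$, then for all $\nu$,*
$$\Phi_P(\nu,\mu')=\rho D(\nu,\mu)-\rho D(\mu',\mu)-(1+\rho)D(\nu,\mu').$$

**Proof.** By (1), the following three functions of $\nu$ differ by constants:
$$P(\nu,\mu')-D(\nu,\pi_0)-\rho D(\nu,\mu),\qquad(1+\rho)\big(\mathbb E_\nu f'-D(\nu,\pi_0)\big),\qquad-(1+\rho)D(\nu,\mu').$$
Subtract their values at $\nu=\mu'$ and use $P(\mu',\mu')=\frac12$. ∎

Taking $P=P^*$ and $\rho=0$ gives
$$\Phi(\pi^*,\pi)=D(\pi,\pi^*)\ge0\quad\text{for all }\pi.\tag{2}$$

**Lemma 3.** *The NE policy $\hat\pi$ of $\hat P$ satisfies $\mathrm{gap}(\hat\pi)\le2\,\mathrm{ex}_\mu(\hat\pi)+\eta\xi^2/4$.*

**Proof.** Let $\nu\in\Pi_{\mathcal F}$ be the true best response to $\hat\pi$, and let $h:=\mathcal E(\cdot,\hat\pi^c)$. Lemma 2 and $\mathcal E(\hat\pi,\hat\pi)=0$ give
$$\mathrm{gap}(\hat\pi)=\mathcal E(\nu-\hat\pi,\hat\pi)-D(\nu,\hat\pi)\le2\,\mathrm{ex}_\mu(\hat\pi)+\mathbb E_\nu h-\mathbb E_{\hat\pi}h-D(\nu,\hat\pi).$$
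By Cauchy–Schwarz and antisymmetry, $\mathbb E_{\pi_0}h^2\le e^{s\eta}\|\mathcal E\|_\mu^2$. Now apply Lemma 9. ∎

The next lemma turns a test policy into a lower bound on the gap.

**Lemma 4.** *Let $\pi_0\propto\exp(-\eta c+\eta\kappa\mathbf 1_U)$ for a function $c$, a set $U$ and a number $\kappa$. Let $\nu$ be a policy such that $z(a):=c(a)-P^*(a,\nu)+\frac12$ vanishes on its support. Put $U_\nu:=U\cap\mathrm{supp}(\nu)$. Then every policy $\pi$ satisfies*
$$\mathrm{gap}(\pi)\ge\kappa\big(\nu(U)-\pi(U_\nu)\big)-\frac1\eta\log\sum_a\exp\big(\eta\kappa\mathbf 1_{U\setminus U_\nu}(a)-\eta z(a)\big).$$

**Proof.** We have $P^*(\nu,\pi)-\frac12=\mathbb E_\pi[z-c]$ and $\mathbb E_\nu c=P^*(\nu,\nu)-\frac12=0$. With $H$ denoting Shannon entropy, it follows that
$$\Phi(\nu,\pi)=\mathbb E_\pi z+\kappa\big(\nu(U)-\pi(U)\big)+\big(H(\nu)-H(\pi)\big)/\eta.$$
Drop $H(\nu)\ge0$. Then use $\mathbb E_\pi h+H(\pi)\le\log\sum_ae^{h(a)}$ with $h=\eta\kappa\mathbf 1_{U\setminus U_\nu}-\eta z$. ∎

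**Proof of Proposition 1.** (a) Under GP, apply Lemma 3 with $\mu=\pi_0$ and $s=1$, so that the excess is zero. Then apply Lemma 10.

Under BT, let $h:=R^*-\hat R-\mathbb E_{\pi_0}[R^*-\hat R]$. By (1), the loss in one context is
$$\mathbb E_{\pi_{R^*}}h-\mathbb E_{\pi_{\hat R}}h-D(\pi_{R^*},\pi_{\hat R}).$$
Since $\sigma'\ge1/6$ on $[-1,1]$, we have $\mathbb E_{\pi_0}h^2=\frac12\mathbb E_{a,b\sim\pi_0}(h(a)-h(b))^2\le18\|\mathcal E\|_{\pi_0}^2$. Lemmas 9 and 10 finish the proof.

(b) Let $K:=\lceil e^{(1-4\sqrt\varepsilon)\eta}\rceil\ge1/\varepsilon$, and let $\theta$ be uniform on $[K]$.

Under GP, take actions $o,a_1,\dots,a_K$ with $P_\theta(a_i,o)=\mathbf 1\{i=\theta\}$ and $P_\theta(a_i,a_j)=\frac12$. Put $q:=2\sqrt\varepsilon$ and use Lemma 4 with
$$\nu=(1-q)\delta_o+q\delta_{a_\theta},\quad c(o)=-\tfrac q2,\quad c(a_i)=\tfrac{1-q}2,\quad U=\{a_1,\dots,a_K\},\quad\kappa=q.$$
Then $z(a_i)=1-q$ for $i\ne\theta$, so the sum in Lemma 4 is at most 3. If $\pi(a_\theta)\le\sqrt\varepsilon$, the gap is at least $2\varepsilon-(\log3)/\eta>\varepsilon$.

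Under BT, take $\pi_0$ uniform on $a_1,\dots,a_K$ and $R_\theta(a_i)=\mathbf 1\{i=\theta\}$. The optimal value is at least $1-(\log K)/\eta\ge3\sqrt\varepsilon$, while $J(\pi)\le\pi(a_\theta)$. Again $\pi(a_\theta)\le\sqrt\varepsilon$ implies failure.

In both cases, couple the run with a run on the model that has no distinguished index. The two agree unless the latter queries $a_\theta$, which has probability at most $2n/K\le1/4$. The latter's output gives $a_\theta$ mass above $\sqrt\varepsilon$ with probability at most $1/(K\sqrt\varepsilon)\le1/4$. ∎

## Appendix C: Proof of the Lower Bound

### C.1 The Instance Is Well Defined

The recursion gives $q_k=128(q_1/128)^{2^{k-1}}$ for $k\ge1$. Since $128u\le q_1\le2^{-6}$,
$$128\sqrt\varepsilon\le q_r\le64^{-r}\le\frac1{64r},\qquad q_0\ge1-3q_1,\qquad L^2\le\varepsilon^{-3}\le\eta.$$
The numbers $L$, $1/p_k$, $p_kL$ and $\ell$ are positive integers, and $L\ge2^{18}$. Also $\alpha q_0\ge1-7q_1$ and $L\le q_1\eta$. Therefore
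$$\eta/2\le(1-8q_1)\eta\le L\log M\le\alpha q_0\eta\le\eta.\tag{3}$$
In particular $M\ge e^{L/2}\ge2L$, so the code exists. Its size $K:=M^\ell$ satisfies
$$e^{(1-9q_1)\eta}\le K\le e^\eta.\tag{4}$$
Thus $\log N\le2(r+1)\eta$.

Finally, $|G(a,b)-G(b,a)|$ is at most $2q_1$ for two relays and at most $\frac14$ for two keys. For a key and a relay it is at most $\frac\alpha2+2q_1=\frac12$. Hence $P_\theta$ is a preference model.

### C.2 Good Policies Use the Last Secret

Let $U_\theta$ be the set of truthful level-$r$ keys.

**Lemma 5.** *The policy $\pi_0$ does not depend on $\theta$. Under $P_\theta$, any policy with $\pi(U_\theta)\le q_r$ has $\mathrm{gap}(\pi)\ge q_r^2/16>\varepsilon$.*

**Proof.** Let $Q(a):=P_\theta(a,\nu_\theta)-\frac12=G(a,\nu_\theta)-G(\nu_\theta,a)$ and $z:=c-Q$. By the definition of $c$, the function $z$ vanishes on truthful actions.

*Relays.* On each side of level $k$, the truthful key whose block contains $j$ has mass $p_kq_k$. The other truthful keys on that side have total mass $(1-p_k)q_k$. Using $2p_kq_k/4=2q_{k+1}$, we get
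$$Q(j,v)=-2q_0q_1+\sum_{k=1}^rq_k\Big[2\cdot\mathbf 1\{v_k=\theta_k(j)\}-\alpha(1-p_k)\sum_{i=1}^2\Big(\mathbf 1\{v_k^i=\theta_k^i(j)\}-\tfrac12\Big)\Big].$$
The bracket is at least 1 when $v_k=\theta_k(j)$ and at most 1 otherwise. Thus $z\ge0$ on relays.

*Keys.* For $a=(k,i,B,w,\tau)$,
$$\begin{aligned}Q(a)={}&-2q_0q_1+\frac{\alpha q_0}L\sum_{j\notin B}\Big(\mathbf 1\{w(j)=\theta_k^i(j)\}-\tfrac12\Big)\\&-\mathbf 1\{k<r\}\frac{q_0}{4L}\sum_{j\in B}\mathbf 1\{\tau(j)=\theta_{k+1}(j)\}-\frac{q_k}4\mathbf 1\{w=\theta_k^i,\ \tau\ne\theta_{k+1}|_B\}.\end{aligned}$$
At truthful actions, neither formula depends on $\theta$. Hence neither do $c$ and $\pi_0$.

Fix a group of level-$k$ keys. By (3), it has $M^{2p_kL}\le e^{2\eta p_k}$ possible payloads. Its untruthful keys are of two types.

- If $w=\theta_k^i$ and the payload is wrong, then $z\ge(q_k-p_k)/4$.
- If $w$ is at Hamming distance $d(w)>0$ from $\theta_k^i$, then $z\ge\alpha q_0(d(w)/L-p_k)-p_k/4$. By (3), $\eta z\ge d(w)\log M-\frac54\eta p_k$.

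A codeword $w\ne\theta_k^i$ agrees with $\theta_k^i$ on a set $S$ of fewer than $\ell$ positions. By polynomial interpolation, at most $M^{\ell-|S|}$ codewords have agreement set $S$. Summing over $S$ gives
$$\sum_{w\ne\theta_k^i}M^{-d(w)}\le\sum_{|S|<\ell}M^{\ell-|S|}M^{|S|-L}\le2^LM^{-q_1L}\le2^Le^{-\eta q_k/2}.$$
Since $p_k=q_k/32$, the untruthful keys of the group satisfy
$$\sum e^{-\eta z}\le e^{-\eta(q_k-9p_k)/4}+2^Le^{-\eta(2q_k-13p_k)/4}\le(1+2^L)e^{-\eta q_k/8}.$$

*Conclusion.* Apply Lemma 4 with $\nu=\nu_\theta$ and $\kappa=q_r/8$. There are $LM^{2r}$ relays and at most $2rL$ groups of keys. Using $M\ge e^{L/2}$, the sum in that lemma is at most
$$LM^{2r}+2rL(2+2^L)\le2LM^{2r}\le M^{3r}.$$
Its logarithm divided by $\eta$ is at most $3r/L=3rq_r^3\le q_r^2/16$. Since $\nu_\theta(U)=2q_r$,
$$\mathrm{gap}(\pi)\ge\frac{q_r}8\big(2q_r-\pi(U_\theta)\big)-\frac{q_r^2}{16}\ge\frac{q_r^2}{16}\ge1024\,\varepsilon.\qquad∎$$

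### C.3 One Secret per Round

**Proof of Theorem 1.** Draw $\theta$ uniformly. Fix the learner's random seed and the uniform variables used to generate labels, all of which are independent of $\theta$.

Let $P_\theta^{(t)}$ be $P_\theta$ with rule (G3) deleted at all levels $k\ge t$. It depends only on $\theta_1,\dots,\theta_t$. Consider a simulated run in which round $t$ is answered by $P_\theta^{(t)}$. By induction, the queries of round $t$ are functions of $\theta_1,\dots,\theta_{t-1}$. The output $\tilde\pi$ is a function of $\theta_1,\dots,\theta_r$. This holds whether the answers are labels or exact probabilities.

A query can open only the level of its own keys. If that level is $k\ge t$, then $\theta_k$ is independent of a round-$t$ query, which therefore opens it with probability at most $K^{-2}$. So, with probability at least $1-n/K^2$, no query of any round $t$ opens a level $k\ge t$. On this event the real and simulated runs coincide.

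By (4), $q_1\eta\ge\log4$ and $q_1<256u$,
$$K^2/4\ge e^{(2-19q_1)\eta}\ge e^{(2-5000u)\eta}\ge n.$$
The runs therefore coincide with probability at least $3/4$.

Each pair of symbols $\theta_{r+1}(j)$ is uniform on $\mathbb F^2$ and independent of $\tilde\pi$. Hence $\mathbb E\,\tilde\pi(U_\theta)\le M^{-2}$, and
$$\Pr[\tilde\pi(U_\theta)>q_r]\le 1/(M^2q_r)\le1/4.$$
By Lemma 5, the real output is not $\varepsilon$-optimal with probability at least $1/2$. Averaging over the fixed randomness, the same holds for some $\theta$. ∎

## Appendix D: Proofs for Damped Greedy Sampling

### D.1 Analysis in a Fixed Context

For $g>0$, call $(\bar\pi,\mu,W)$ a *$g$-certificate* if $\mu\in\Pi_{\mathcal F}$, $W\ge1$, and
$$W\,\Phi(\nu,\bar\pi)\le g-D(\nu,\mu)\qquad\text{for all }\nu\in\Pi_{\mathcal F}.\tag{5}$$
Best responses lie in $\Pi_{\mathcal F}$, so (5) implies $\mathrm{gap}(\bar\pi)\le g$. The initial triple $(\pi_0,\pi_0,1)$ is a $\frac12$-certificate.

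Write $\mathcal E_k:=P^*-\hat P_k$ and $\xi_k:=2e^{(1+s)\eta/2}\|\mathcal E_k\|_{\mu_{k-1}}$.

**Lemma 6 (Damped Update).** *Let $g=g_{k-1}$. A damped update in round $k$ turns a $g$-certificate into a $g'$-certificate for every $g'\ge g^2/(s^2+g)+\xi_k$.*

**Proof.** Let $d:=D(\mu_k,\mu_{k-1})$. For $\nu\in\Pi_{\mathcal F}$, Lemma 1 gives $\mathcal E_k(\nu,\mu_k)\le D(\nu,\mu_{k-1})\,d/s^2+\xi_k$. Combining this with Lemma 2,
$$\Phi(\nu,\mu_k)\le\lambda D(\nu,\mu_{k-1})-\rho d-(1+\rho)D(\nu,\mu_k)+\xi_k.$$
Add $\lambda$ times (5). The terms in $D(\nu,\mu_{k-1})$ cancel, and $\lambda g-\rho d=\rho g$. By convexity of $\Phi(\nu,\cdot)$,
$$(1+\lambda W_{k-1})\,\Phi(\nu,\bar\pi_k)\le\rho g+\xi_k-(1+\rho)D(\nu,\mu_k).$$
Divide by $1+\rho$ and note that $\rho g/(1+\rho)=g^2/(s^2+g)$. Finally, $W_k\ge1$ because $\lambda W_{k-1}\ge\rho$. ∎

**Lemma 7 (Capped Update).** *If $e^{s\eta}\ge2$, the capped update gives a $g$-certificate for every $g\ge(1-s)^2/2+2/\eta+\xi_1$.*

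**Proof.** Let $V$ be the min-max value in the update. By (1), $\Phi_{\hat P_1}(\nu,\bar\pi_1)=V-D(\nu,\mu_1)$. Since $\mathrm{ex}_{\pi_0}(\bar\pi_1)=0$, Lemma 1 gives $\mathcal E_1(\nu,\bar\pi_1)\le\xi_1$ on $\Pi_{\mathcal F}$. It remains to show that $V\le(1-s)^2/2+2/\eta$.

By the minimax theorem for continuous concave-convex functions on compact convex sets, it suffices to find a good capped reply to each $\nu$. Put
$$S:=\{a:\nu(a)>(e^{s\eta}-1)\pi_0(a)\},\qquad q:=\nu(S),\qquad\pi:=\nu\mathbf 1_{S^c}+q\pi_0.$$
Then $\pi\le e^{s\eta}\pi_0$. The two policies share the component $\nu\mathbf 1_{S^c}$, which has mass $1-q$ and ties with itself. Hence
$$\hat P_1(\nu,\pi)-\tfrac12\le\tfrac12\big(1-(1-q)^2\big)=q-q^2/2.$$
Let $I:=\sum_{a\notin S}\nu(a)\log(\nu(a)/\pi_0(a))$. Convexity of KL and the definition of $S$ give, respectively,
$$\mathrm{KL}(\pi\|\pi_0)\le I-(1-q)\log(1-q)\le I+1,\qquad\mathrm{KL}(\nu\|\pi_0)\ge I+qs\eta-\log2.$$
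Therefore $\Phi_{\hat P_1}(\nu,\pi)\le q(1-s)-q^2/2+2/\eta\le(1-s)^2/2+2/\eta$. ∎

**Lemma 8 (Two Plain Updates).** *Let $\gamma\le s^4/(576\eta)$. Suppose that round $k$ ends with a $\gamma$-certificate, and that the next two updates are plain with $\xi_{k+1},\xi_{k+2}\le\gamma/2$. Then*
$$\mathrm{gap}(\mu_{k+2})\le\big(32/s^2+\eta/4\big)\big(\xi_{k+1}^2+\xi_{k+2}^2\big).$$

**Proof.** By (2) and (5), $D(\pi^*,\mu_k)\le\gamma$. For $t\in\{k+1,k+2\}$, Lemma 2, (2) and Lemma 1 give
$$D(\pi^*,\mu_t)\le\mathcal E_t(\pi^*,\mu_t)\le D(\pi^*,\mu_{t-1})/s+\gamma/2.$$
All three divergences are thus at most $2\gamma/s^2$. By Pinsker's inequality, $\mu_k,\mu_{k+1},\mu_{k+2}$ are within total variation $\sqrt{\eta\gamma}/s\le s/24$ of $\pi^*$.

Let $f_t:=\hat P_t(\cdot,\mu_t)$, so that $\mu_t=\pi_{f_t}$. Replace $\mu_t$ by $\mu_{t-1}$, then $\hat P_t$ by $P^*$, and then $\mu_{t-1}$ by $\pi^*$. This gives
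$$|f_t(a)-P^*(a,\pi^*)|\le s/8+|\mathcal E_t(a,\mu_{t-1})|.$$
On the set $S:=\{a:|f_{k+2}(a)-f_{k+1}(a)|>s/2\}$, we therefore have
$$|\mathcal E_{k+1}(a,\mu_k)|+|\mathcal E_{k+2}(a,\mu_{k+1})|>s/4.$$
Markov's and Jensen's inequalities yield
$$\beta:=e^\eta\pi_0(S)\le\frac{32e^\eta}{s^2}\big(\|\mathcal E_{k+1}\|_{\mu_k}^2+\|\mathcal E_{k+2}\|_{\mu_{k+1}}^2\big)\le\frac8{s^2}\big(\xi_{k+1}^2+\xi_{k+2}^2\big).$$

Both $\mu_{k+1}(S)$ and $\mu_{k+2}(S)$ are at most $\beta$. Hence $\mathbb E_{\mu_{k+1}}e^{\eta(f_{k+2}-f_{k+1})}\ge(1-\beta)e^{-s\eta/2}$, and so $(1-\beta)\mu_{k+2}\le e^{s\eta}\mu_{k+1}$ outside $S$. It follows that $\mathrm{ex}_{\mu_{k+1}}(\mu_{k+2})\le2\beta$. Lemma 3 completes the proof. ∎

### D.2 Proofs of the Theorems

Apply Lemma 10 to each batch, conditionally on the earlier ones. With probability at least $1-\delta$,
$$\mathbb E_x\xi_k^2\le\zeta:=16e^{(1+s)\eta}\log(rN/\delta)/m\qquad\text{for all }k\in[r].$$
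We work on this event. Given a tolerance $\bar\xi$, call a context *good* if $\xi_k\le\bar\xi$ for all $k$. The other contexts have probability at most $r\zeta/\bar\xi^2$. In every context $\bar\pi_r\le e^\eta\pi_0$, so $\mathrm{gap}(\bar\pi_r)\le\frac12+D(\bar\pi_r,\pi_0)\le\frac32$.

**Proof of Theorem 2.** Set
$$u:=\varepsilon^{1/2^r},\qquad s:=1-u/2\ge1/2,\qquad g_k:=u^{2^k}/6\ \ (k\ge1),\qquad\bar\xi:=\varepsilon/48.$$
Consider a good context. Since $u^2\ge\varepsilon$ and $\eta\ge96/\varepsilon$, we have $u^2/8+2/\eta+\bar\xi\le g_1$. Lemma 7 therefore gives a $g_1$-certificate. For $1\le k<r$,
$$\frac{g_k^2}{s^2+g_k}+\bar\xi\le4g_k^2+\frac{g_{k+1}}3=g_{k+1}.$$
By Lemma 6, the final gap is at most $g_r=\varepsilon/6$.

Choose the smallest $m$ with $r\zeta/\bar\xi^2\le\varepsilon/2$. Then $\Delta_{\rm GP}(\bar\pi_r)\le\varepsilon/6+3\varepsilon/4<\varepsilon$, and $n=rm$ has the stated order. ∎

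**Proof of Theorem 3.** Set
$$\gamma:=\frac{s^4}{576\,\omega},\qquad\bar\xi:=\frac\gamma2,\qquad g_0:=\frac12,\qquad g_{k+1}:=\frac{g_k^2}{s^2+g_k}+\frac\gamma2.$$
Run damped updates until $g_k\le\gamma$. If $1/\varepsilon>\eta$, add two plain updates.

While $g_k>s^2/4$, we have $g_{k+1}\le g_k-s^2/5+\gamma/2\le g_k-s^2/10$. This phase lasts $O(s^{-2})$ rounds. Afterwards $2g_k/s^2\le1/2$ and $g_{k+1}\le\max\{2g_k^2/s^2,\gamma\}$. After $j$ more rounds, the schedule is therefore at most $\max\{2^{-2^j},\gamma\}$. In total,
$$r\le\log_2\log_2(1/\gamma)+O(s^{-2})\le\log_2\log_2\omega+O(s^{-2}).$$

Choose the smallest $m$ with $\zeta\le\varepsilon\gamma^2/(12r)$. Since $\omega\le\eta$, the total $n=rm$ has the stated order. The contexts that are not good have probability at most $\varepsilon/3$, so they contribute at most $\varepsilon/2$ to $\Delta_{\rm GP}$.

In good contexts, Lemma 6 shows that the damped phase ends with a $\gamma$-certificate. If $1/\varepsilon\le\eta$, their gap is at most $\gamma\le\varepsilon/2$. Otherwise $\omega=\eta$, and by Lemma 8 they contribute at most $2\zeta(32/s^2+\eta/4)\le\varepsilon/2$. ∎

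## Appendix E: Auxiliary Lemmas

Both lemmas are standard, and proofs are included for completeness.

**Lemma 9.** *If $\nu,\pi\in\Pi_{\mathcal F}$, then every function $h$ satisfies $\mathbb E_\nu h-\mathbb E_\pi h-D(\nu,\pi)\le\eta e^\eta\,\mathbb E_{\pi_0}h^2$.*

**Proof.** Write $\nu-\pi=(\sqrt\nu-\sqrt\pi)(\sqrt\nu+\sqrt\pi)$. We have $\sum_a(\sqrt\nu-\sqrt\pi)^2\le\mathrm{KL}(\nu\|\pi)$ and $(\sqrt\nu+\sqrt\pi)^2\le4e^\eta\pi_0$. By Cauchy–Schwarz,
$$\mathbb E_\nu h-\mathbb E_\pi h\le2\sqrt{D(\nu,\pi)\cdot\eta e^\eta\mathbb E_{\pi_0}h^2}\le D(\nu,\pi)+\eta e^\eta\mathbb E_{\pi_0}h^2.\qquad∎$$

**Lemma 10.** *Under Assumption 1, the MLE from $m$ i.i.d. comparisons with $a^1\sim\mu$ and $a^2\sim\pi_0$ satisfies $\mathbb E_x\|P^*-\hat P\|_\mu^2\le4\log(N/\delta)/m$ with probability at least $1-\delta$.*

**Proof.** For $p,p'\in[0,1]$, we have $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-(p-p')^2/4$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed model $P$ then has likelihood at least that of $P^*$ with probability at most $\exp(-m\,\mathbb E_x\|P^*-P\|_\mu^2/4)$. A union bound over the class completes the proof. ∎
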